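\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\T}{^\top}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\PB}{{}^{\mathcal{B}}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\Mb}{\bar{\mathsf{M}}}

\title{\LARGE \bf
A Linear Proof of Almost Global Stability for Pose, Velocity and Landmark Estimation from IMU and Bearing Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the observer of Wang and Tayebi for pose, velocity and landmark positions is almost globally asymptotically stable (AGAS). As in their theorem, the measurements are exact and continuous, the bearings are persistently exciting, three non-aligned landmarks are known, and the Riccati weights are continuous, bounded and uniformly positive definite. First, we prove exponential stability of the Riccati stage by direct estimates. We then show that the attitude error, including the perturbation from that stage, is the exact image of a linear differential equation in $\mathbb{R}^4$. Stability and almost global convergence follow by variation of constants, with no use of input-to-state stability and no study of undesired equilibria. The proof needs neither the distinct eigenvalues nor the bounded inertial measurements of the original theorem. For each initial error of the Riccati stage, it identifies the exceptional initial attitudes with a hyperplane of quaternions.
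\end{abstract}

\section{Introduction}

An inertial measurement unit (IMU) and a single camera form a light and inexpensive navigation system for vehicles that cannot rely on satellite positioning. The camera measures directions only, so depth has to be recovered from motion. Wang and Tayebi \cite{wt} do this with two observers in cascade. A linear time-varying (LTV) Riccati observer reconstructs the landmarks, the velocity and gravity in the body frame, and a nonlinear observer on $\SO(3)\times\mathbb{R}^3$ turns these estimates into a pose. Their main result \cite[Theorem 1]{wt} is that, for suitable gains, the cascade is AGAS when the bearings are persistently exciting and three non-aligned landmarks are known.

The delicate point is that the first stage perturbs the second. One must exclude the possibility that this vanishing perturbation steers a set of positive measure toward the undesired attitude equilibria. In \cite{wt}, these equilibria are classified, isolated by an eigenvalue hypothesis, and linearized. An ultimate bound and the robustness theory of Angeli and Praly \cite{ap} then give almost global input-to-state stability (ISS), and the cascade argument of \cite{angeli} concludes. Local stability, an observability criterion \cite{wbt} and the bounds on the Riccati solution are taken from earlier papers.

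Later work on visual-inertial odometry also uses almost global ISS \cite{btfb}, or reuses the LTV stage of \cite{wt} with its observability lemma \cite{abwt}. Bouazza, Berkane and Hamel \cite{bbh} avoid ISS for a reduced attitude on the sphere $\mathbb{S}^2$. They combine a local Lyapunov function, Barbalat's lemma and a two-trajectory estimate showing that at most one initial direction is exceptional. For the full attitude considered here, the exceptional set is a surface. The closest precursor of our argument is due to Berkane and Tayebi \cite[Theorem 1]{bt}, who showed that the Rodrigues vector of the \emph{unperturbed} attitude error obeys a linear equation.

In this paper, we observe that linearity survives the perturbation if the Rodrigues vector is replaced by a quaternion of unconstrained length. The vector part of this quaternion tends to zero, and its scalar part tends to a nonzero linear function of the initial quaternion. Convergence can therefore fail only on a hyperplane. This replaces all of the nonlinear analysis above, local stability included. We also prove observability and the Riccati bounds directly, so that the whole proof uses only linear algebra, basic facts on differential equations, and Fubini's theorem.

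Several ingredients are classical. Vector measurements give linear constraints on a quaternion, as exploited in Davenport's $q$-method (see \cite{so}) and in \cite{cbo}. Rayleigh quotient gradient flows are normalized linear flows \cite{hm}, and related linearizations appear in synchronization \cite{lohe}. Our treatment of the lifted equation is an elementary case of Levinson's asymptotic integration \cite[Ch.~3]{cl}. The contribution is to apply these ideas to the perturbed cascade.

\section{Mathematical Preliminaries}

\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb{S}^{n-1}$ for the unit sphere of $\mathbb{R}^n$, and $\lambda_m^X$ for the least eigenvalue of a symmetric matrix $X$. For $u,w\in\mathbb{R}^3$, set $u^\times w=u\times w$. For $z\in\mathbb{S}^2$, the orthogonal projector $\pi(z):=I_3-zz\T$ satisfies $\pi(Rz)=R\pi(z)R\T$ for every rotation $R\in\SO(3)$. The distance from $R$ to $I_3$ is measured by $|R|_I:=\frac12\sqrt{\tr(I_3-R)}\in[0,1]$, which equals $1$ exactly for rotations through $180^\circ$. An equilibrium is AGAS if it is stable and attracts all initial states outside a set of measure zero.

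\subsection{Quaternions}
We view $q\in\mathbb{R}^4$ as a quaternion with scalar part $q_0$ and vector part $q_v$, and elements of $\mathbb{R}^3$ as quaternions with zero scalar part. The product $\odot$ satisfies $\|q\odot q'\|=\|q\|\|q'\|$, and $u\odot w=-u\T w+u\times w$ for $u,w\in\mathbb{R}^3$. In particular,
\begin{equation}\label{eq:comm}
q\odot u-u\odot q=2q_v\times u .
\end{equation}
Every $q\neq0$ defines a rotation by $\Rot(q)u:=q\odot u\odot q^{-1}$. The smooth map $\Rot$ sends $\mathbb{S}^3$ onto $\SO(3)$, and
\begin{equation}\label{eq:dist}
|\Rot(q)|_I=\|q_v\|/\|q\|.
\end{equation}
Along a curve $q(t)\ne0$, put $h:=q^{-1}\odot\dot q$. The derivative of $\Rot(q)u$ is $q\odot(h\odot u-u\odot h)\odot q^{-1}$, so \eqref{eq:comm} gives
\begin{equation}\label{eq:qkin}
\tfrac{d}{dt}\Rot(q)=\Rot(q)(2h_v)^\times .
\end{equation}

\section{Problem Formulation}

\subsection{Kinematic Model}
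The setting is that of \cite{wt}. The attitude $R$, inertial position $p$ and body-frame velocity $v$ of the vehicle obey
\begin{equation}\label{eq:kin}
\dot R=R\omega^\times,\quad \dot p=Rv,\quad \dot v=-\omega^\times v+R\T g+a,
\end{equation}
where $g$ is the constant gravity vector. The IMU supplies the angular velocity $\omega$ and the apparent acceleration $a$, both continuous on $[0,\infty)$.

\subsection{Monocular Bearing Measurements}
Fixed landmarks $p_1,\dots,p_N$ have body-frame coordinates $\PB p_i=R\T(p_i-p)$. A camera with constant pose $(R_c,p_c)$ on the body measures
\[
z_i=\frac{R_c\T(\PB p_i-p_c)}{\|\PB p_i-p_c\|}.
\]
The bearings are taken to be defined for all $t\ge0$, and hence are continuous. They provide the linear outputs $y_i:=\pi(R_cz_i)p_c=\pi(R_cz_i)\PB p_i$. Let $z_i':=RR_cz_i$.

\begin{assum}\label{as:pe}
For some $\delta_o,\mu_o>0$,
\begin{equation}\label{eq:pe}
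\int_t^{t+\delta_o}\pi(z_i'(\tau))\,d\tau\ge\mu_oI_3,\quad t\ge0,\ 1\le i\le N.
\end{equation}
\end{assum}
Constants depending on $i$ are covered by taking the largest $\delta_o$ and the smallest $\mu_o$.

\section{Observer Analysis}

\subsection{Landmark Position and Velocity Estimation}
Let $\eta:=R\T g$ and $n:=3N+6$. Stack $\PB p_1,\dots,\PB p_N,v,\eta$ into $x\in\mathbb{R}^n$ and the $y_i$ into $y$. Then $\dot x=Ax+Ba$ and $y=Cx$, where $A(t)$, $B$ and $C(t)$ are read off from
\begin{equation}\label{eq:ltv}
\begin{aligned}
\PB\dot p_i&=-\omega^\times\PB p_i-v, & \dot v&=-\omega^\times v+\eta+a,\\
\dot\eta&=-\omega^\times\eta, & y_i&=\pi(R_cz_i)\PB p_i .
\end{aligned}
\end{equation}
Note that $\|C\|\le1$ and that $A+A\T$ is constant. The first observer of \cite{wt} is $\dot{\hat x}=A\hat x+Ba+K(y-C\hat x)$, with $K=PC\T Q$ and
\begin{equation}\label{eq:cre}
\dot P=AP+PA\T-PC\T QCP+V.
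\end{equation}
Throughout, $P(0)$ is a fixed symmetric positive definite matrix, and the weights $Q,V$ are symmetric and continuous with
\begin{equation}\label{eq:weights}
c_mI\le Q(t)\le c_MI,\qquad c_mI\le V(t)\le c_MI
\end{equation}
for some $c_m,c_M>0$. The error $\tilde x:=x-\hat x$ satisfies
\begin{equation}\label{eq:xerr}
\dot{\tilde x}=(A-KC)\tilde x .
\end{equation}

\begin{lem}\label{lem:uo}
Under Assumption \ref{as:pe}, there are $T,\mu>0$ such that every solution of $\dot\zeta=A\zeta$ satisfies
\[
\int_{t-T}^{t}\|C\zeta\|^2d\tau\ge\mu\|\zeta(t)\|^2,\quad t\ge T.
\]
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{prop}\label{prop:ges}
Under Assumption \ref{as:pe} and \eqref{eq:weights}, $P$ exists on $[0,\infty)$, and there are $\alpha,\lambda>0$ such that every solution of \eqref{eq:xerr} satisfies
\begin{equation}\label{eq:ges}
\|\tilde x(t)\|\le\alpha e^{-\lambda(t-s)}\|\tilde x(s)\|,\quad t\ge s\ge0 .
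\end{equation}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\begin{rem}
These two statements correspond to Lemma 1 and Proposition 1 of \cite{wt}. General observability criteria of this type are given in \cite{hs,wbt}. Here we need only that a quadratic polynomial on a long interval is nearly constant close to the point where its norm is largest. Appendix B arranges standard Riccati estimates, namely a trace inequality and the forgetting-factor bound of Kalman-like observers; see \cite{prv,hs} for earlier proofs of the bounds on $P$.
\end{rem}

\subsection{Pose Estimation}
\begin{assum}\label{as:pose}
The positions $p_1,\dots,p_M$, with $3\le M\le N$, are known and do not all lie on one line.
\end{assum}

In this subsection, sums run over $1\le i\le M$. Take any weights $\rho_i>0$ with $\sum\rho_i=1$, and set $p_o:=\sum\rho_ip_i$, $\nu_i:=p_i-p_o$ and
\[
\Mb:=\tfrac12\sum\rho_i\big(\|\nu_i\|^2I_3-\nu_i\nu_i\T\big).
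\]
Since $u\T\Mb u=\frac12\sum\rho_i\|\nu_i\times u\|^2$, Assumption \ref{as:pose} makes $\Mb$ positive definite. The second observer of \cite{wt} is
\begin{align*}
\dot{\hat R}&=\hat R(\omega+k_R\hat R\T\sigma_R)^\times,\\
\dot{\hat p}&=\hat R\hat v+k_R\sigma_R^\times(\hat p-p_o)+k_p\sigma_p,
\end{align*}
where $\sigma_R=\frac12\sum\rho_i\nu_i\times\xi_i$, $\sigma_p=\sum\rho_i\xi_i$ and $\xi_i=p_i-\hat p-\hat R\,\PB\hat p_i$. Define the errors
\begin{align*}
\tilde R&:=R\hat R\T, & \tilde p&:=p-p_o-\tilde R(\hat p-p_o),\\
\tilde v&:=v-\hat v, & e_i&:=R(\PB\hat p_i-\PB p_i).
\end{align*}
Differentiation gives $\dot{\tilde R}=-k_R\tilde R\sigma_R^\times$ and $\dot{\tilde p}=R\tilde v-k_p\tilde R\sigma_p$. Substituting $\xi_i=\nu_i+\tilde R\T(\tilde p-\nu_i-e_i)$ and using $\sum\rho_i\nu_i=0$, we get
\begin{subequations}\label{eq:pose}
\begin{align}
\dot{\tilde R}&=\tilde R\Big(\frac{k_R}{2}\sum\rho_i\,\nu_i\times\tilde R\T(\nu_i+e_i)\Big)^\times,\label{eq:Rerr}\\
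\dot{\tilde p}&=-k_p\tilde p+R\tilde v+k_p\sum\rho_ie_i.\label{eq:perr}
\end{align}
\end{subequations}

\begin{rem}
This is the pose error system of \cite{wt}, with its terms $\psi(\mathsf M\tilde R)$, $\Gamma_1\tilde x$ and $\Gamma_2\tilde x$ written out. Both signs of the landmark error occur in \cite{wt}. Our proof covers either one: it uses only that $e_i$ is a linear function of $\tilde x$, continuous in $t$, with $\|e_i\|\le\|\tilde x\|$.
\end{rem}

Given a solution $\tilde x$ of \eqref{eq:xerr}, define $4\times4$ matrices by $D:=\blkdiag(0,k_R\Mb)$ and
\[
E(t)q:=-\frac{k_R}{4}\sum\rho_i\,e_i(t)\odot q\odot\nu_i .
\]
The matrix $E$ does not depend on $(\tilde R,\tilde p)$, and $\|E\|\le k_E\|\tilde x\|$ with $k_E:=\frac{k_R}{4}\sum\rho_i\|\nu_i\|$.

\begin{prop}\label{prop:lift}
The solutions of \eqref{eq:Rerr} are exactly the curves $\tilde R=\Rot(q)$, where $q$ is a nonzero solution of the linear equation
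\begin{equation}\label{eq:lift}
\dot q=(-D+E(t))\,q .
\end{equation}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

We can now prove \cite[Theorem 1]{wt} in a sharper form.

\begin{thm}\label{thm:main}
Let $\omega$ and $a$ be continuous, and let Assumptions \ref{as:pe} and \ref{as:pose} hold. Let $k_R,k_p>0$, and let $Q,V$ be continuous and satisfy \eqref{eq:weights}. Then the equilibrium $(\tilde R,\tilde p,\tilde x)=(I_3,0,0)$ of \eqref{eq:xerr} and \eqref{eq:pose} is AGAS and uniformly locally exponentially stable. Moreover, for each $t_0\ge0$ and each $\tilde x(t_0)$, there is a three-dimensional subspace $H\subset\mathbb{R}^4$ such that, for every $\tilde p(t_0)$:
\begin{itemize}
\item[(i)] if $\tilde R(t_0)\notin\Rot(H\cap\mathbb{S}^3)$, then $|\tilde R|_I$, $\tilde p$ and $\tilde x$ tend to zero exponentially;
\item[(ii)] if $\tilde R(t_0)\in\Rot(H\cap\mathbb{S}^3)$, then $|\tilde R(t)|_I\to1$.
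\end{itemize}
\end{thm}

\begin{proof}
Fix $t_0$ and $\tilde x(t_0)$, which fixes $E(\cdot)$. Equations \eqref{eq:xerr}, \eqref{eq:perr} and \eqref{eq:lift} are linear, so by Proposition \ref{prop:lift} all solutions exist on $[t_0,\infty)$. By \eqref{eq:ges},
\begin{equation}\label{eq:eps}
\epsilon(s):=\int_s^\infty\|E\|\,d\tau\le\frac{k_E\alpha}{\lambda}\|\tilde x(s)\|\to0 .
\end{equation}
Let $q$ solve \eqref{eq:lift}. Since $D\ge0$, we have $\frac{d}{dt}\|q\|^2\le2\|E\|\|q\|^2$, so $\|q(t)\|\le e^{\epsilon(s)}\|q(s)\|$ for $t\ge s\ge t_0$. The scalar part obeys $\dot q_0=(Eq)_0$, and therefore
\begin{equation}\label{eq:key}
|q_0(t)-q_0(s)|\le\epsilon(s)e^{\epsilon(s)}\|q(s)\|,\quad t\ge s\ge t_0 .
\end{equation}
The vector part obeys $\dot q_v=-k_R\Mb q_v+(Eq)_v$. Choose $0<\beta<\min\{\lambda,k_p,k_R\lambda_m^{\Mb}\}$ and put $c:=\alpha\max\{k_E,1+k_p\}/(\lambda-\beta)$. For $\|q(t_0)\|=1$, variation of constants in this equation and in \eqref{eq:perr}, together with \eqref{eq:ges}, gives
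\begin{equation}\label{eq:decay}
\begin{aligned}
\|q_v(t)\|&\le e^{-\beta(t-t_0)}\big(\|q_v(t_0)\|+ce^{\epsilon(t_0)}\|\tilde x(t_0)\|\big),\\
\|\tilde p(t)\|&\le e^{-\beta(t-t_0)}\big(\|\tilde p(t_0)\|+c\|\tilde x(t_0)\|\big).
\end{aligned}
\end{equation}

\emph{The hyperplane.} Since $q$ is bounded, \eqref{eq:key} shows that $q_0(t)$ has a limit $\ell(q(t_0))$. The map $\ell:\mathbb{R}^4\to\mathbb{R}$ is linear because \eqref{eq:lift} is. Pick $s$ with $\epsilon(s)e^{\epsilon(s)}<1$, and take the solution with $q(s)=[1,0,0,0]\T$, continued backward to $t_0$. By \eqref{eq:key}, its scalar part has a positive limit. Hence $\ell\ne0$, and $H:=\ker\ell$ has dimension three.

\emph{Convergence.} Write $\tilde R=\Rot(q)$ with $q(t_0)\in\mathbb{S}^3$. If $q(t_0)\notin H$, then $q_0$ has a nonzero limit, and (i) follows from \eqref{eq:dist}, \eqref{eq:ges} and \eqref{eq:decay}. If $q(t_0)\in H$, letting $t\to\infty$ in \eqref{eq:key} gives $|q_0(s)|/\|q(s)\|\le\epsilon(s)e^{\epsilon(s)}\to0$, which proves (ii).

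The set $\Rot(H\cap\mathbb{S}^3)$ is a smooth image of a two-sphere, so it has measure zero in $\SO(3)$. The set of all non-converging initial states $(\tilde R,\tilde p,\tilde x)(t_0)$ is Borel, being the set where the continuous functions $|\tilde R(t_0+k)|_I$, $k\in\mathbb{N}$, of the initial state tend to $1$. By Fubini's theorem it has measure zero. (This closing step is the same as in \cite{bbh}.)

\emph{Stability.} Suppose $|\tilde R(t_0)|_I\le\frac12$ and $\|\tilde x(t_0)\|\le\lambda/(5k_E\alpha)$. Then $|q_0(t_0)|>\frac34$, and $\epsilon(t_0)e^{\epsilon(t_0)}\le\frac15e^{1/5}<\frac14$ by \eqref{eq:eps}. Thus \eqref{eq:key} gives $|q_0(t)|\ge\frac12$ for all $t\ge t_0$. By \eqref{eq:dist} and \eqref{eq:decay},
\[
|\tilde R(t)|_I\le2e^{-\beta(t-t_0)}\big(|\tilde R(t_0)|_I+2c\|\tilde x(t_0)\|\big).
\]
With the bounds on $\tilde x$ and $\tilde p$ in \eqref{eq:ges} and \eqref{eq:decay}, this is local exponential stability, with constants independent of $t_0$.
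\end{proof}

\begin{rem}
The theorem in \cite{wt} also assumes that the IMU signals are bounded and that $\Mb$ has three distinct eigenvalues. Neither is used here. For example, equal weights on the corners of a square are now allowed. When $\tilde x\equiv0$, one has $E=0$ and $H=\{q_0=0\}$. The Rodrigues vector $r=q_v/q_0$ then satisfies $\dot r=-k_R\Mb r$, which recovers the explicit solution in \cite{bt}.
\end{rem}

\section{CONCLUSIONS}
Once the attitude error is written as an unnormalized quaternion, the error system of \cite{wt} can be solved as a succession of linear equations. Under persistently exciting bearings and with three non-aligned known landmarks, its almost global stability then comes down to the decay estimate \eqref{eq:decay} and the scalar inequality \eqref{eq:key}. The latter yields local stability, the measure-zero property, and the behavior of the exceptional trajectories.

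\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:uo}}
Split $\zeta$ into blocks $\zeta_1,\dots,\zeta_N,\zeta_v,\zeta_\eta\in\mathbb{R}^3$ and put $f_i:=R\zeta_i$. From $\dot R=R\omega^\times$ and \eqref{eq:ltv} with $a=0$, we get $\dot f_i=-R\zeta_v$ and $\ddot f_i=-R\zeta_\eta$, and the latter is constant. So each $f_i$ is a polynomial of degree at most two, and
\[
\|C\zeta\|^2=\sum_{i=1}^N\|\pi(z_i')f_i\|^2 .
\]
Let $J:=[t-T,t]$, and let $m_i:=\max_J\|f_i\|$ be attained at $\tau_i$. Differentiation is a bounded operator on the finite-dimensional space of such polynomials on $[0,1]$. Rescaling therefore gives an absolute constant $\kappa\ge1$ with
\[
\|\dot f_i\|\le\kappa m_i/T,\qquad\|\ddot f_i\|\le\kappa m_i/T^2\quad\text{on }J.
\]
Take $T:=\max\{\delta_o,\kappa,2\kappa\delta_o^{3/2}\mu_o^{-1/2}\}$. Then $\|\zeta_v\|,\|\zeta_\eta\|\le m_1$ on $J$, so $\|\zeta(t)\|^2\le3\sum_{i=1}^Nm_i^2$.

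Choose an interval $J_i\subset J$ of length $\delta_o$ containing $\tau_i$. On $J_i$ we have $\|f_i-f_i(\tau_i)\|\le\kappa\delta_om_i/T$. Apply \eqref{eq:pe} to the constant vector $f_i(\tau_i)$ and use the triangle inequality in $L^2(J_i)$:
\[
\|\pi(z_i')f_i\|_{L^2(J_i)}\ge\Big(\sqrt{\mu_o}-\frac{\kappa\delta_o^{3/2}}{T}\Big)m_i\ge\frac{\sqrt{\mu_o}}{2}\,m_i .
\]
Squaring and summing over $i$ proves the lemma with $\mu=\mu_o/12$.

\subsection{Proof of Proposition \ref{prop:ges}}
On the maximal interval where $P$ exists and is positive definite, $S:=P^{-1}$ satisfies
\begin{equation}\label{eq:S}
\dot S=-SA-A\T S+C\T QC-SVS .
\end{equation}
Let $k_A:=\|A+A\T\|$, a constant. Taking traces in \eqref{eq:cre} and \eqref{eq:S}, and using $\tr(S^2)\ge(\tr S)^2/n$, we get
\begin{align*}
\tr\dot P&\le k_A\tr P+nc_M,\\
\tr\dot S&\le k_A\tr S+nc_M-\tfrac{c_m}{n}(\tr S)^2 .
\end{align*}
The first inequality prevents $P$ from escaping in finite time. In the second, the right side is negative for large $\tr S$, so $S\le s_MI_n$ for a constant $s_M$. Hence $P$ exists and is positive definite on $[0,\infty)$.

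It follows that $SVS\le\gamma S$ with $\gamma:=c_Ms_M$. Along any solution of $\dot\zeta=A\zeta$, equation \eqref{eq:S} then gives
\[
\tfrac{d}{dt}\big(e^{\gamma t}\zeta\T S\zeta\big)\ge c_me^{\gamma t}\|C\zeta\|^2 .
\]
Integrate over $[t-T,t]$ and apply Lemma \ref{lem:uo}. Since $\zeta(t)$ is arbitrary, $S(t)\ge c_m\mu e^{-\gamma T}I_n$ for $t\ge T$. As $S$ is continuous and positive definite on $[0,T]$, there is $s_m>0$ with $S\ge s_mI_n$ on $[0,\infty)$.

Finally, \eqref{eq:xerr}, \eqref{eq:S} and $SK=C\T Q$ give
\[
\tfrac{d}{dt}(\tilde x\T S\tilde x)=-\tilde x\T(C\T QC+SVS)\tilde x\le-c_ms_m\,\tilde x\T S\tilde x .
\]
Thus \eqref{eq:ges} holds with $\alpha=\sqrt{s_M/s_m}$ and $\lambda=c_ms_m/2$.

\subsection{Proof of Proposition \ref{prop:lift}}
By \eqref{eq:comm}, and since $q_v\times\nu_i$ is orthogonal to $\nu_i$,
\begin{align*}
(q\odot\nu_i-\nu_i\odot q)\odot\nu_i&=2(q_v\times\nu_i)\times\nu_i\\
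&=-2(\|\nu_i\|^2I_3-\nu_i\nu_i\T)q_v .
\end{align*}
With $b_i:=\nu_i+e_i$, equation \eqref{eq:lift} therefore reads
\[
\dot q=\frac{k_R}{4}\sum_{i=1}^M\rho_i\,(q\odot\nu_i-b_i\odot q)\odot\nu_i .
\]
A nonzero solution of a linear equation never vanishes, so we may multiply on the left by $q^{-1}$:
\[
q^{-1}\odot\dot q=\frac{k_R}{4}\sum_{i=1}^M\rho_i\,\big(\nu_i-\Rot(q)\T b_i\big)\odot\nu_i .
\]
The vector part of the right side is $\frac{k_R}{4}\sum_{i=1}^M\rho_i\,\nu_i\times\Rot(q)\T b_i$. By \eqref{eq:qkin}, $\Rot(q)$ solves \eqref{eq:Rerr}. Every solution arises in this way, because $\Rot$ is onto and \eqref{eq:Rerr}, being smooth in $\tilde R$ with coefficients continuous in $t$, has unique solutions.

\begin{thebibliography}{99}

\bibitem{wt} M. Wang and A. Tayebi, ``Pose, velocity and landmark position estimation using IMU and bearing measurements,'' arXiv:2407.18099, 2024.

\bibitem{ap} D. Angeli and L. Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 7, 2011.

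\bibitem{angeli} D. Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 6, 2004.

\bibitem{wbt} M. Wang, S. Berkane, and A. Tayebi, ``Nonlinear observers design for vision-aided inertial navigation systems,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 4, 2022; arXiv:2102.05111.

\bibitem{btfb} M. Boughellaba, A. Tayebi, J. R. Forbes, and S. Berkane, ``Nonlinear observer design for visual-inertial odometry,'' arXiv:2601.07156, 2026.

\bibitem{abwt} A. Abi, M. Boughellaba, M. Wang, and A. Tayebi, ``Reduced order observers for monocular visual inertial odometry,'' arXiv:2609.26612, 2026.

\bibitem{bbh} T. Bouazza, S. Berkane, and T. Hamel, ``A geometric observer for visual-inertial odometry using optical-flow constraints,'' arXiv:2611.20098, 2026.

\bibitem{bt} S. Berkane and A. Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

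\bibitem{so} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guidance and Control}, vol. 4, no. 1, 1981.

\bibitem{cbo} D. Choukroun, I. Y. Bar-Itzhack, and Y. Oshman, ``Novel quaternion Kalman filter,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 42, no. 1, 2006.

\bibitem{hm} U. Helmke and J. B. Moore, \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem{lohe} M. A. Lohe, ``Systems of matrix Riccati equations, linear fractional transformations, partial integrability and synchronization,'' \emph{J. Math. Phys.}, vol. 60, 072701, 2019.

\bibitem{cl} E. A. Coddington and N. Levinson, \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{hs} T. Hamel and C. Samson, ``Riccati observers for position and velocity bias estimation from either direction or range measurements,'' arXiv:1606.07735, 2016.

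\bibitem{prv} M. Pengov, E. Richard, and J.-C. Vivalda, ``On the boundedness of the solutions of the continuous Riccati equation,'' \emph{J. Inequal. Appl.}, vol. 6, pp. 641--649, 2001.

\end{thebibliography}

\end{document}
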